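\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Step-size thresholds for split equality]
{Sharp Step-Size Thresholds for the Residual of a Split Equality Fixed-Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mohammed and K{\i}l{\i}\c{c}man avoid operator norms in the split equality fixed-point problem by combining a fixed-point step whose weight does not vanish with coupling steps $\tau_n\to0$, $\sum\tau_n=\infty$. We construct consistent problems in Hilbert space on which the residual $\|D_1x_n-D_2y_n\|$ of their algorithm does not tend to zero. For every square-summable sequence of steps there is such a problem with firmly nonexpansive mappings. For every null sequence and every $L>1$ there is one with $L$-Lipschitz quasi-nonexpansive mappings. We also locate the thresholds. For a constant relaxation parameter and nonincreasing steps with $\tau_n=O(\tau_{2n})$, the residual tends to zero for all nonexpansive mappings if and only if $\liminf\sqrt n\,\tau_n>0$, and for all proximal mappings if and only if $\liminf n\tau_n>0$. The original proofs of weak convergence rely on a vanishing residual. We show by another argument that weak convergence nevertheless holds for Lipschitz quasi-pseudocontractive mappings under the usual demiclosedness assumption.
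\end{abstract}
\maketitle

\section{Introduction}

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces and $D_j:H_j\to H_3$, $j=1,2$, are bounded linear operators. We write $\rightharpoonup$ for weak convergence, $\to$ for convergence in norm, and $\Fix T$ for the set of fixed points of a mapping $T$.

Let $T$ map a Hilbert space into itself, with $\Fix T\neq\emptyset$. It is \emph{quasi-pseudocontractive} if
\[
\|Tx-p\|^2\le\|x-p\|^2+\|x-Tx\|^2\qquad\text{for all $x$ and all $p\in\Fix T$,}
\]
and \emph{quasi-nonexpansive} if this holds without the last term. It is \emph{firmly nonexpansive} if $2T-I$ is nonexpansive, and \emph{proximal} if $T=\prox_\phi=(I+\partial\phi)^{-1}$ for a proper lower semicontinuous convex function $\phi$. The mapping $I-T$ is \emph{demiclosed at zero} if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. We fix $L>1$ and consider three classes of mappings that have a fixed point:
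\begin{itemize}
\item[$\mathcal C_0$:] the $L$-Lipschitz quasi-pseudocontractive $T$ with $I-T$ demiclosed at zero;
\item[$\mathcal C_{1/2}$:] the nonexpansive mappings;
\item[$\mathcal C_1$:] the proximal mappings.
\end{itemize}

\begin{remark}
We have $\mathcal C_1\subset\mathcal C_{1/2}\subset\mathcal C_0$, and metric projections belong to $\mathcal C_1$. If $T_1$ and $T_2$ lie in one of these classes, so does $(x,y)\mapsto(T_1x,T_2y)$.
\end{remark}

The split feasibility problem of Censor and Elfving \cite{CE} asks for a point of a closed convex set whose image under a linear operator lies in another such set. Its symmetric form, the split equality problem (SEP), asks for $x\in K_1$ and $y\in K_2$ with $D_1x=D_2y$. Replacing the convex sets by fixed point sets gives the split equality fixed-point problem (SEFPP):
\begin{equation}\label{sefpp}
\text{find } x\in\Fix T_1 \text{ and } y\in\Fix T_2 \text{ such that } D_1x=D_2y.
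\end{equation}
It was studied by Moudafi and Al-Shemas \cite{MA}, and for quasi-pseudocontractive mappings by Chang, Wang and Qin \cite{CWQ}, who used the operators
\begin{equation}\label{Uj}
U_j=(1-\eta)I+\eta T_j\big((1-\zeta)I+\zeta T_j\big).
\end{equation}
As in Byrne's CQ algorithm \cite{By}, the steps in these works are restricted by operator norms. Chang, Yao, Wen and Zhao \cite{CYWZ} gave a method that does not need the norms, in which the whole increment is multiplied by the step size.

Mohammed and K{\i}l{\i}\c{c}man \cite{MK} added a second fixed-point step, with a weight $\alpha_n$ bounded away from zero:
\begin{equation}\label{alg}
\left\{\begin{array}{l}
x_n'=(1-\tau_n)x_n+\tau_nU_1x_n+\tau_nD_1^*(D_2y_n-D_1x_n),\\[2pt]
y_n'=(1-\tau_n)y_n+\tau_nU_2y_n+\tau_nD_2^*(D_1x_n-D_2y_n),\\[2pt]
x_{n+1}=(1-\alpha_n)x_n'+\alpha_nU_1x_n',\qquad
y_{n+1}=(1-\alpha_n)y_n'+\alpha_nU_2y_n'.
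\end{array}\right.
\end{equation}
They take $\sum\tau_n=\infty$, with $\tau_n\to0$ in their Theorem 3.1 and $\sum\tau_n^2<\infty$ in their Theorem 3.2. Both theorems assert weak convergence, and strong convergence for semi-compact mappings. Both proofs pass through the assertion
\begin{equation}\label{res}
\lim_{n\to\infty}\|D_1x_n-D_2y_n\|=0.
\end{equation}
Their paper ends by asking for strong convergence without semi-compactness.

Property \eqref{res} is weaker than strong convergence to a solution, and it is what a stopping test measures. We show that even \eqref{res} fails for \eqref{alg}. Suppose that \eqref{sefpp} has a solution and that the parameters satisfy the standing assumptions (A3) and (A4) of Section 3. If $\alpha_n$ is constant and $\tau_n$ is nonincreasing with $\tau_n=O(\tau_{2n})$, then for $\theta\in\{0,\frac12,1\}$,
\[
\text{\eqref{res} holds for all problems with }T_1,T_2\in\mathcal C_\theta
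\quad\Longleftrightarrow\quad\liminf_{n\to\infty}n^{\theta}\tau_n>0
\]
(Corollary \ref{exact}). The counterexamples need neither monotone steps nor constant $\alpha_n$ (Theorem \ref{lower}). In particular, every choice of parameters allowed in \cite[Theorem 3.2]{MK} violates \eqref{res} on a problem with firmly nonexpansive mappings. Weak convergence survives, and we prove it without \eqref{res} in Theorem \ref{weak}.

Iterations that converge weakly but not strongly were constructed by Genel and Lindenstrauss \cite{GL}, by G\"uler \cite{Gu}, building on a gradient flow of Baillon \cite{Ba}, and by Hundal \cite{Hu}. The construction closest to ours is the recent one of Bauschke and Tung \cite{BT}. From these works we take the idea of moving along a weakly null curve in square-summable steps. From \cite{BT} we also take the curve of translates in $L^2(\mathbb R)$ and the argument that identifies the fixed point set in Lemma \ref{shift}. In those examples the fixed-point residuals tend to zero. What is new here is a constraint that stays violated although it is corrected at every step with infinite total weight, together with the exact range of steps in which this can happen. Sulaver \cite{Su} has found sharp thresholds for a different question, namely how fast other parameters may vanish relative to the anchor weight of a viscosity method. Algorithm \eqref{alg} has no anchor.

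Section 2 collects the tools. Section 3 contains the convergence results and the counterexamples. Section 4 applies them to projections, variational inequalities and convex minimization, and Section 5 gives examples.

\section{Preliminaries}

In this section $H$ is a real Hilbert space.

\begin{definition}
A mapping $T:H\to H$ is \emph{semi-compact} if every bounded sequence with $x_n-Tx_n\to0$ has a strongly convergent subsequence. A positive sequence $(\tau_n)$ is \emph{regular} if it is nonincreasing and $\tau_n\le K\tau_{2n}$ for some $K$ and all $n$.
\end{definition}

The following facts are standard; see \cite{BC}, and also \cite{Mo} for (d).

\begin{lemma}\label{std}
\begin{enumerate}
\item[(a)] (Opial) Let $\emptyset\ne\Gamma\subset H$. If $\lim\|z_n-p\|$ exists for every $p\in\Gamma$ and every weak sequential cluster point of $(z_n)$ lies in $\Gamma$, then $(z_n)$ converges weakly to a point of $\Gamma$.
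\item[(b)] (Browder) If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at zero.
\item[(c)] (Kirszbraun--Valentine) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.
\item[(d)] (Moreau) A mapping is proximal if and only if it equals $I-\nabla f$, where $f$ is convex and differentiable and $\nabla f$ is $1$-Lipschitz. Such an $f$ satisfies
\[
\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|x-y\|^2 .
\]
\end{enumerate}
\end{lemma}

The next estimate goes back to Ishikawa \cite{Is}.

\begin{lemma}\label{ish}
Let $T$ be $L$-Lipschitz and quasi-pseudocontractive, let $0<\eta<\zeta<1/(1+\sqrt{1+L^2})$, and put $U=(1-\eta)I+\eta T((1-\zeta)I+\zeta T)$. Then $c_0=\eta\zeta(1-2\zeta-\zeta^2L^2)$ is positive, and for $z\in H$ and $p\in\Fix T$,
\[
\|Uz-p\|^2\le\|z-p\|^2-c_0\|z-Tz\|^2,\qquad\|z-Uz\|\le2\eta\|z-Tz\|.
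\]
\end{lemma}

\begin{proof}
Put $w=(1-\zeta)z+\zeta Tz$ and $r=\|z-Tz\|$. Expanding the squared norms of the convex combinations gives
\[
\|w-p\|^2\le\|z-p\|^2+\zeta^2r^2,\qquad
\|w-Tw\|^2\le(1-\zeta)\|z-Tw\|^2+(\zeta^3L^2-\zeta+\zeta^2)r^2 .
\]
The sum of the right-hand sides bounds $\|Tw-p\|^2$. Hence
\begin{align*}
\|Uz-p\|^2&=(1-\eta)\|z-p\|^2+\eta\|Tw-p\|^2-\eta(1-\eta)\|z-Tw\|^2\\
&\le\|z-p\|^2-c_0r^2-\eta(\zeta-\eta)\|z-Tw\|^2 .
\end{align*}
Finally, $\|z-Uz\|=\eta\|z-Tw\|\le\eta(1+\zeta L)r\le2\eta r$.
\end{proof}

The counterexamples live in $X=L^2(\mathbb R)$. Fix a smooth even function $\gamma_0\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$, with $\|\gamma_0\|=1$. Put
\[
\gamma(s)=\gamma_0(\cdot-s),\qquad\nu=\|\gamma_0'\|,\qquad\kappa=\|\gamma_0''\|.
\]
Then $\gamma$ is a smooth injective curve of unit vectors with $\|\gamma'(s)\|=\nu$ and $\|\gamma''(s)\|=\kappa$. Moreover, $\gamma(s)\perp\gamma(t)$ when $|s-t|\ge2$, and $\gamma(s)\rightharpoonup0$ as $s\to\infty$.

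\begin{lemma}\label{curve}
\begin{enumerate}
\item[(a)] $\|\gamma(s)-\gamma(t)\|$ is a nondecreasing function of $|s-t|$.
\item[(b)] For $0\le\lambda\le1$ we have $\|(1-\lambda)\gamma(s)+\lambda\gamma(s+h)-\gamma(s+\lambda h)\|\le\kappa\lambda h^2/2$.
\item[(c)] The function $\beta(r)=-\nu^{-2}\langle\gamma(s),\gamma'(s+r)\rangle$ does not depend on $s$. It is odd, vanishes for $r\ge2$, and satisfies $0\le\beta(r)\le r$ for $r\ge0$. There is $r_*>0$ such that $\beta(r)\ge r/2$ on $[0,r_*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\chi(r)=\langle\gamma(s),\gamma(s+r)\rangle$ is even and independent of $s$. Write $\gamma_0=\int_0^\infty\mathbf 1_{\{\gamma_0>t\}}\,dt$. The sets $\{\gamma_0>t\}$ are intervals centred at $0$, and the overlap of one of them with the translate by $r$ of another is nonincreasing in $|r|$. So $\chi$ is nonincreasing in $|r|$, which gives (a). Part (b) is the error bound for linear interpolation. For (c), note that $\beta=-\chi'/\nu^2$ and that $\beta'(r)=\nu^{-2}\langle\gamma'(0),\gamma'(r)\rangle\le1$, with equality at $r=0$.
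\end{proof}

\section{Main Results}

On $H_1\times H_2$ we write
\[
T(x,y)=(T_1x,T_2y),\quad U(x,y)=(U_1x,U_2y),\quad D(x,y)=D_1x-D_2y,\quad B=D^*D.
\]
The solution set of \eqref{sefpp} is $\Gamma=\Fix T\cap\ker D$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] $T_1,T_2\in\mathcal C_0$.
\item[(A2)] $\Gamma\ne\emptyset$.
\item[(A3)] $0<\eta<\zeta<1/(1+\sqrt{1+L^2})$, \ $0<a\le\alpha_n\le1$, \ $0<\tau_n\le1$, \ $\sum\tau_n=\infty$.
\item[(A4)] $\tau_n\max\{1,\|D\|^2\}\le\frac12$ for all large $n$. This is automatic if $\tau_n\to0$.
\item[(A5)] \textbf{Algorithm:} $z_n=(x_n,y_n)$ is generated by \eqref{alg}, that is,
\[
v_n=(1-\tau_n)z_n+\tau_nUz_n-\tau_nBz_n,\qquad z_{n+1}=(1-\alpha_n)v_n+\alpha_nUv_n .
\]
\end{enumerate}

\subsection{Weak Convergence Without a Vanishing Residual}

\begin{theorem}\label{weak}
Suppose that (A1)--(A5) hold. Then $(z_n)$ converges weakly to a point of $\Gamma$. If $T_1$ and $T_2$ are semi-compact, the convergence is strong.
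\end{theorem}

\begin{proof}
We only consider indices for which the inequality in (A4) holds. The letter $C$ denotes constants independent of $n$. Put
\[
r_n=\|z_n-Tz_n\|,\qquad g_n=\|v_n-Tv_n\|,\qquad d_n=\|z_{n+1}-z_n\|,
\]
and write
\begin{equation}\label{half}
v_n=\tfrac12\big[(1-2\tau_n)z_n+2\tau_nUz_n\big]+\tfrac12\big[z_n-2\tau_nBz_n\big].
\end{equation}
Let $p\in\Gamma$. By Lemma \ref{ish}, the first bracket is no farther from $p$ than $z_n$ is. The squared distance from the second bracket to $p$ is
\[
\|z_n-p\|^2-4\tau_n\|Dz_n\|^2+4\tau_n^2\|Bz_n\|^2\le\|z_n-p\|^2-2\tau_n\|Dz_n\|^2 .
\]
Thus $\|v_n-p\|^2\le\|z_n-p\|^2-\tau_n\|Dz_n\|^2$, and Lemma \ref{ish} gives
\begin{equation}\label{fejer}
\|z_{n+1}-p\|^2\le\|z_n-p\|^2-\tau_n\|Dz_n\|^2-ac_0g_n^2\qquad(p\in\Gamma).
\end{equation}
The same lemma and the triangle inequality give
\begin{equation}\label{quasi}
\|z_{n+1}-q\|\le\|z_n-q\|+\|D\|\,\tau_n\|Dz_n\|\qquad(q\in\Fix T).
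\end{equation}
Next, $\|z_n-v_n\|\le\eta r_n+\tau_n\|Bz_n\|$, while $r_n\le g_n+(1+L)\|z_n-v_n\|$ and $d_n\le g_n+\|z_n-v_n\|$. Since $(1+L)\eta<1$, we obtain
\begin{equation}\label{rd}
r_n+d_n\le C\big(g_n+\tau_n\|Dz_n\|\big).
\end{equation}
By \eqref{fejer} and \eqref{rd}, the limit of $\|z_n-p\|$ exists for each $p\in\Gamma$, and
\begin{equation}\label{sums}
\sum\tau_n\|Dz_n\|^2<\infty,\qquad\sum(r_n^2+d_n^2)<\infty .
\end{equation}
By demiclosedness, every weak cluster point of $(z_n)$ lies in $\Fix T$.

We now show that it also lies in $\ker D$. Put $\xi_n=1/n+(\sum_{k\ge n}\tau_k\|Dz_k\|^2)^{1/2}$, so that $\xi_n\to0$. Let $n'$ be the least $k\ge n$ with $\|Dz_k\|\le\xi_n$. It exists because $\sum\tau_k=\infty$. By its minimality,
\begin{equation}\label{stop}
\sum_{n\le k<n'}\tau_k\|Dz_k\|\le\frac1{\xi_n}\sum_{k\ge n}\tau_k\|Dz_k\|^2\le\xi_n .
\end{equation}
Suppose that $z_{n_j}\rightharpoonup q$. After passing to a subsequence we may assume that $z_{n_j'}\rightharpoonup p$. Then $p\in\Gamma$, because $Dz_{n_j'}\to0$. Since $q\in\Fix T$, inequalities \eqref{quasi} and \eqref{stop} give
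\[
\|z_{n_j'}-q\|\le\|z_{n_j}-q\|+\|D\|\xi_{n_j}.
\]
Let $R=\lim\|z_n-p\|$. From
\[
\|z_n-q\|^2=\|z_n-p\|^2+2\langle z_n-p,p-q\rangle+\|p-q\|^2
\]
we get $\|z_{n_j'}-q\|^2\to R^2+\|p-q\|^2$ and $\|z_{n_j}-q\|^2\to R^2-\|p-q\|^2$. Hence $q=p\in\Gamma$, and Lemma \ref{std}(a) applies.

In the semi-compact case, $r_n\to0$ yields a subsequence that converges strongly to the weak limit. By \eqref{fejer} the whole sequence does so.
\end{proof}

\subsection{Step Sizes for Which the Residual Vanishes}

\begin{theorem}\label{upper}
Suppose that (A1)--(A5) hold. Then $\|D_1x_n-D_2y_n\|\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\liminf\tau_n>0$;
\item[(ii)] $T_1,T_2\in\mathcal C_{1/2}$, $\alpha_n$ is constant, $(\tau_n)$ is regular, and $\liminf\sqrt n\,\tau_n>0$;
\item[(iii)] $T_1,T_2\in\mathcal C_1$, $(\tau_n)$ is regular, and $\liminf n\tau_n>0$.
\end{enumerate}
\end{theorem}

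\begin{proof}
We keep the notation of the previous proof. Case (i) follows from \eqref{sums}, so in the other cases we may assume that $\tau_n\to0$. Let $\ell=\ell(n)=\lceil c/\tau_n\rceil$, where $c>0$ is small enough that $\ell\le n/4$ for large $n$. By regularity, $\tau_n\le\tau_k\le K\tau_n$ for $n/2\le k\le n$. In particular $\sum_{k=n-\ell}^{n-1}\tau_k\ge c$, so by \eqref{sums} the minimum of $\|Dz_k\|$ over $n-\ell\le k<n$ tends to zero. Therefore
\begin{equation}\label{window}
\|Dz_n\|\le o(1)+\|D\|\sum_{k=n-\ell}^{n-1}d_k .
\end{equation}

(ii) We show that $d_n=O(\tau_n)$, and conclude as in the analysis of subgradient methods \cite{AIS}. Let $\Phi_n$ be the mapping that performs step $n$, so that $z_{n+1}=\Phi_nz_n$. Since $U$ and $I-2\tau_nB$ are nonexpansive, \eqref{half} shows that $\Phi_n$ is nonexpansive. Since $\alpha_n$ is constant and $(z_n)$ is bounded,
\[
d_n\le\|\Phi_nz_n-\Phi_{n-1}z_n\|+\|\Phi_{n-1}z_n-\Phi_{n-1}z_{n-1}\|\le C(\tau_{n-1}-\tau_n)+d_{n-1}.
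\]
By \eqref{sums} there is $m\in[n/2,n]$ with $d_m\le C/\sqrt n$. Hence $d_n\le d_m+C\tau_m=O(\tau_n)$. Now \eqref{window} gives $\limsup\|Dz_n\|\le Cc$, with $C$ independent of $c$. Let $c\to0$.

(iii) Write $T=I-\nabla f$ as in Lemma \ref{std}(d), with $\min f=0$. For $p\in\Gamma$, the two inequalities there give
\[
f(Tz)\le f(z)-\tfrac12\|z-Tz\|^2,\qquad\|Tz-p\|^2\le\|z-p\|^2-2f(z).
\]
By convexity,
\[
f(Uz)\le f(z)-\tfrac12\eta\zeta\|z-Tz\|^2,\qquad\|Uz-p\|^2\le\|z-p\|^2-2\eta\zeta f(z).
\]
Consequently
\[
f(z_{n+1})\le f(v_n)-\tfrac12a\eta\zeta g_n^2,\qquad\|z_{n+1}-p\|^2\le\|z_n-p\|^2-2a\eta\zeta f(v_n),
\]
and so $\sum f(z_n)<\infty$. The point $u_n=(1-\tau_n)z_n+\tau_nUz_n$ satisfies $f(u_n)\le f(z_n)$, whence
\[
f(v_n)\le f(u_n)+\langle\nabla f(v_n),v_n-u_n\rangle\le f(z_n)+g_n\tau_n\|Bz_n\|.
\]
By Young's inequality and \eqref{rd}, there is $c_1>0$ such that
\[
f(z_{n+1})\le f(z_n)-c_1d_n^2+C\tau_n^2\|Dz_n\|^2 .
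\]
Choose $m\in[n-2\ell,n-\ell)$ with $\ell f(z_m)\le\sum_{k\ge n/2}f(z_k)$. As $\ell\tau_n$ is bounded,
\[
\Big(\sum_{k=m}^{n-1}d_k\Big)^2\le2\ell\sum_{k=m}^{n-1}d_k^2\le C\Big(\ell f(z_m)+\ell\tau_n\sum_{k\ge n/2}\tau_k\|Dz_k\|^2\Big)\to0 .
\]
The conclusion follows from \eqref{window}.
\end{proof}

\subsection{Step Sizes for Which the Residual Does Not Vanish}

\begin{theorem}\label{lower}
Let the parameters satisfy (A3), and let $0<\varepsilon\le1/8$. In each case below there are a mapping $W:X\to X$ of the stated kind with $W0=0$, a nonzero orthogonal projection $P$ on $X$, and a starting point $z_0\neq0$ with the following property. For $T_1=T_2=W$ and $D_1=-D_2=P/\sqrt2$, algorithm \eqref{alg} satisfies
\begin{equation}\label{fail}
\limsup_{n\to\infty}\|D_1x_n-D_2y_n\|\ge(1-\varepsilon)\|z_0\| .
\end{equation}
\begin{enumerate}
\item[(i)] If $\tau_n\to0$, then $W$ can be a quasi-nonexpansive member of $\mathcal C_0$.
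\item[(ii)] If $\liminf_{N\to\infty}N^{-1/2}\sum_{n=N}^{2N}\tau_n=0$, then $W$ can be firmly nonexpansive. In fact $W=(I+F)^{-1}$, where $F:X\to X$ is Lipschitz and monotone.
\item[(iii)] If $\liminf_{N\to\infty}\sum_{n=N}^{MN}\tau_n=0$ for every integer $M\ge1$, then $W$ can be proximal.
\end{enumerate}
\end{theorem}

In these problems $0\in\Gamma$ and $\|D\|=1$. If all $\tau_n\le\frac12$, then \eqref{fejer} gives $\|Dz_n\|\le\|z_0\|$. So the residual returns infinitely often to almost its largest possible value.

In each construction $W$ carries the iterates along the curve $\gamma$. The projection $P$ vanishes on $\gamma$ outside a sequence of short arcs, and the iterates cross each arc before the coupling steps have had time to act.

Take $x_0=y_0=\gamma(0)$. By symmetry $x_n=y_n$ for all $n$, so $\|Dz_n\|/\|z_0\|=\|Px_n\|$. Each iteration consists of two \emph{half-steps} of the form
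\[
G_{\lambda,\tau}x=(1-\lambda)x+\lambda W\big((1-\zeta)x+\zeta Wx\big)-\tau Px .
\]
More precisely,
\begin{equation}\label{rec}
x_{n+1}=G_{\lambda_n',0}\,G_{\lambda_n,\tau_n}x_n
\end{equation}
with $\lambda_n=\tau_n\eta$ and $\lambda_n'=\alpha_n\eta$. Of these parameters we use only that, for some $\lambda_*>0$,
\begin{equation}\label{par}
0\le\zeta\le1,\qquad0\le\tau_n\le1,\qquad0\le\lambda_n\le\tfrac12,\qquad\lambda_*\le\lambda_n'\le\tfrac12 .
\end{equation}
Put $\sigma=\varepsilon/(4+5\kappa+4\nu)$.

\begin{definition}
The mapping $W$ \emph{follows $\gamma$ with speed} $h:X\times[0,\infty)\to(0,\infty)$ if there is a nonincreasing function $e:[0,\infty)\to(0,\infty)$ with $\sum_{j=0}^\infty e(j)\le\sigma$ such that:
\begin{enumerate}
\item[(F1)] $h(x,s)\le e(s)$, and $h$ is bounded away from zero on $X\times[0,b]$ for each $b$;
\item[(F2)] $\|Wx-\gamma(s+h(x,s))\|\le\|x-\gamma(s)\|+e(s)h(x,s)$ whenever $\|x-\gamma(s)\|\le\frac18$.
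\end{enumerate}
\end{definition}

Given such a $W$, we attach a \emph{position} to each point produced by \eqref{rec}. The position of $x_0$ is $0$. If $x$ has position $s$, put
\begin{equation}\label{pos}
\bar x=(1-\zeta)x+\zeta Wx,\qquad h_1=h(x,s),\qquad\bar h=\zeta h_1+h(\bar x,s+\zeta h_1),
\end{equation}
and give $G_{\lambda,\tau}x$ the position $s+\lambda\bar h$. Let $s_n$ be the position of $x_n$. A half-step advances the position by at most $e(s)\le\sigma$. Thus, in iteration $n$, the function $h$ is evaluated only on $J_n=X\times[s_n,s_n+2\sigma]$, and
\begin{equation}\label{speed}
\lambda_*\inf_{J_n}h\le s_{n+1}-s_n\le2\sup_{J_n}h\le2e(s_n)\le2\sigma<1 .
\end{equation}
By (F1), $s_n$ increases to $\infty$, and then $s_{n+1}-s_n\to0$.

\begin{lemma}\label{track}
Let $W$ follow $\gamma$, let $t_k\to\infty$, and let $P$ be multiplication by the indicator function of $\bigcup_{k\ge1}[t_k-1,t_k+1]$. Suppose that
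\begin{equation}\label{cross}
\sum_{n:\,|s_n-t_k|<2}\tau_n\le2^{-k}\sigma\qquad(k\ge1).
\end{equation}
Then $\|x_n-\gamma(s_n)\|\le\varepsilon$ for all $n$, and $\limsup\|Px_n\|\ge1-\varepsilon$.
\end{lemma}

\begin{proof}
Consider a half-step from a point $x$ with position $s$, and suppose that the deviation $\Delta=\|x-\gamma(s)\|$ is at most $(3+4\kappa)\sigma$. Use the notation \eqref{pos} and write $e=e(s)$. By (F2) and Lemma \ref{curve}(b),
\[
\|\bar x-\gamma(s+\zeta h_1)\|\le\Delta+(1+\kappa)e\zeta h_1\le(4+5\kappa)\sigma\le\tfrac18 .
\]
So (F2) applies to $\bar x$ and gives $\|W\bar x-\gamma(s+\bar h)\|\le\Delta+(1+\kappa)e\bar h$. Now
\begin{align*}
G_{\lambda,\tau}x-\gamma(s+\lambda\bar h)
={}&\big((1-\lambda)I-\tau P\big)(x-\gamma(s))+\lambda\big(W\bar x-\gamma(s+\bar h)\big)\\
&+\big[(1-\lambda)\gamma(s)+\lambda\gamma(s+\bar h)-\gamma(s+\lambda\bar h)\big]-\tau P\gamma(s).
\end{align*}
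Since $0\le\tau\le2(1-\lambda)$, the operator $(1-\lambda)I-\tau P$ has norm at most $1-\lambda$. Using $\bar h\le2e$ in Lemma \ref{curve}(b), we obtain
\begin{equation}\label{dev}
\|G_{\lambda,\tau}x-\gamma(s+\lambda\bar h)\|\le\Delta+(1+2\kappa)e(s)\lambda\bar h+\tau\|P\gamma(s)\| .
\end{equation}

The half-steps that start at positions in $[j,j+1)$ advance the position by at most $2$ in total. So the middle terms in \eqref{dev}, summed over all half-steps, give at most $2(1+2\kappa)\sigma$. Also $P\gamma(s)=0$ unless $|s-t_k|<2$ for some $k$, so by \eqref{cross} the last terms sum to at most $\sigma$. The initial deviation is zero. By induction, every deviation is at most $(3+4\kappa)\sigma\le\varepsilon$.

Finally, choose $n_k\to\infty$ with $s_{n_k}-t_k\to0$. Since $P\gamma(t_k)=\gamma(t_k)$, we get $\|Px_{n_k}\|\ge1-\varepsilon-\nu|s_{n_k}-t_k|$.
\end{proof}

\begin{lemma}\label{shift}
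Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing and $1$-Lipschitz. There is a nonexpansive $S:X\to X$ with $\Fix S=\{0\}$ and $S\gamma(s)=\gamma(s+\omega(s))$ for $s\ge0$. If $0\le\mu\le1$ and $\|x'-\gamma(s)\|\le\|x-\gamma(s)\|$, then
\begin{equation}\label{mix}
\|(1-\mu)x'+\mu Sx-\gamma(s+\mu\omega(s))\|\le\|x-\gamma(s)\|+\kappa\mu\,\omega(s)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $s\mapsto s+\omega(s)$ is $1$-Lipschitz. By Lemma \ref{curve}(a), the stated formula together with $S0=0$ defines a nonexpansive mapping on $\{0\}\cup\gamma([0,\infty))$. Extend it to $X$ by Lemma \ref{std}(c), and compose the extension with the projection onto the closed convex hull $Q$ of this set.

Let $Sp=p$ and $s\ge0$. The unit vectors $S^j\gamma(s)$ tend weakly to zero, and their distances to $p$ do not increase. So $\langle p,S^j\gamma(s)\rangle$ is nondecreasing with limit $0$, and $\langle p,\gamma(s)\rangle\le0$. Hence $\langle p,\cdot\rangle\le0$ on $Q$. As $p\in Q$, we get $p=0$. Inequality \eqref{mix} follows from Lemma \ref{curve}(b).
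\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{track}, it suffices in each case to construct a mapping $W$ that follows $\gamma$ and points $t_k\to\infty$ that satisfy \eqref{cross}.

\medskip
\emph{Case (i).} The iterates are held back before each arc until the steps have become small. Take $S$ from Lemma \ref{shift} with $\omega(s)=2^{-s-1}\sigma/(1+\kappa)$, and put $e=(1+\kappa)\omega$. For $k\ge1$ let $R_k$ be multiplication by the indicator function of $[10k-3,10k+3]$. With numbers $\mu_k\in(0,1)$ to be chosen, put
\[
\psi_k(x)=\min\big\{1-\mu_k,\ \max\{0,\,2-4\|x-\gamma(10k)\|\}\big\},\qquad\psi=\sum_k\psi_k .
\]
The function $\psi_k$ vanishes outside the open ball of radius $\frac12$ about $\gamma(10k)$. These balls are at distance $\sqrt2-1$ from one another. With $\delta=\min\{\frac12,(L-1)/12\}$, define
\[
W_0x=(1-\psi(x))Sx+\sum_k\psi_k(x)R_kx,\qquad W=(1-\delta)I+\delta W_0 .
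\]

We first check that $W\in\mathcal C_0$. On the $k$th closed ball, $\psi_k$ is $4$-Lipschitz and $\|R_kx-Sx\|\le3$, so $W_0$ is $13$-Lipschitz there. Outside the open balls $W_0=S$. A segment meets only finitely many balls, so $W_0$ is $13$-Lipschitz on $X$ and $W$ is $L$-Lipschitz. The point $Wx$ is a convex combination of $x$, $Sx$ and at most one $R_kx$, all of norm at most $\|x\|$. Therefore
\begin{equation}\label{strict}
\|Wx\|^2\le\|x\|^2-\delta(1-\delta)\Big[(1-\psi(x))\|x-Sx\|^2+\sum_k\psi_k(x)\|x-R_kx\|^2\Big].
\end{equation}
Suppose that $p_j\rightharpoonup p$ and $p_j-Wp_j\to0$. Then the bracket in \eqref{strict} tends to zero along $(p_j)$. If $\psi(p_j)\not\to1$, then $p_j-Sp_j\to0$ along a subsequence, and $p=0$ by Lemma \ref{std}(b). Otherwise $\psi_{k_j}(p_j)\to1$ for suitable $k_j$. Since $\psi_k\le1-\mu_k$, this forces $k_j\to\infty$. Then $p_j-R_{k_j}p_j\to0$ and $R_{k_j}p_j\rightharpoonup0$, so again $p=0$. Thus $\Fix W=\{0\}$ and $I-W$ is demiclosed at zero. By \eqref{strict}, $W$ is quasi-nonexpansive.

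Put $h(x,s)=\delta(1-\psi(x))\omega(s)$ if $\|x-\gamma(s)\|\le\frac18$, and $h(x,s)=h(\gamma(s),s)$ otherwise. Suppose that $\|x-\gamma(s)\|\le\frac18$ and $\psi_k(x)>0$. Then $\|\gamma(s)-\gamma(10k)\|<\sqrt2$, so $|s-10k|<2$ and $R_k\gamma(s)=\gamma(s)$. Hence (F2) follows from \eqref{mix} with $\mu=\delta(1-\psi(x))$. Condition (F1) holds because a bounded range of $s$ involves only finitely many $\mu_k$. Since $4\nu\sigma\le\frac18$, we have for all $x$
\[
h(x,s)\le\mu_k\ \text{ if }|s-10k|\le4\sigma,\qquad h(x,s)=\delta\omega(s)\ \text{ if }10k+2\le s\le10k+8 .
\]

Let $t_k=10k+5$. By \eqref{speed}, the first position that is at least $10k-4\sigma$ is at most $10k-2\sigma$. From there until $10k$ is passed, each increment is at most $2\mu_k$. So every $n$ with $|s_n-t_k|<2$ satisfies $n\ge\sigma/\mu_k$. Again by \eqref{speed}, the number of such $n$ is at most $1+4/(\lambda_*\delta\,\omega(10k+8))$. This bound does not depend on any $\mu_j$. Since $\tau_n\to0$, condition \eqref{cross} holds when $\mu_k$ is small enough.

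\medskip
\emph{Case (ii).} Here the speed is nonincreasing, and the arcs are placed by a pigeonhole argument. Put $\delta_k=2^{-k}\sigma/(6+6\kappa)$. By hypothesis we can choose integers $N_1<N_2<\cdots$ such that $\ell_k=\lambda_*\delta_k\sqrt{N_k}/4$ satisfies
\begin{equation}\label{Nk}
\ell_k\ge4k,\qquad\frac8{\ell_k}\sum_{n=N_k}^{2N_k}\tau_n\le2^{-k}\sigma .
\end{equation}
Let $\omega_k=\delta_k/\sqrt{N_k}$, $b_0=0$ and $b_k=b_{k-1}+\lceil N_k\omega_k\rceil+3$. Let $\omega$ be the continuous function that equals $\omega_1$ on $[0,1]$, equals $\omega_k$ on $[b_{k-1}+1,b_k]$, and is affine on the remaining unit intervals. It is nonincreasing and $1$-Lipschitz, and
\[
\sum_{j=0}^\infty\omega(j)\le\omega_1+\sum_k(N_k\omega_k+4)\omega_k\le6\sum_k\delta_k=\frac\sigma{1+\kappa}.
\]
Take $S$ from Lemma \ref{shift} and put $W=\frac34I+\frac14S$. This mapping is firmly nonexpansive. By the contraction principle it is bijective, with a $2$-Lipschitz inverse. So $F=W^{-1}-I$ is Lipschitz, and it is monotone because $W$ is firmly nonexpansive. By \eqref{mix}, $W$ follows $\gamma$ with speed $h(x,s)=\omega(s)/4$ and $e=(1+\kappa)\omega$. As $h$ does not depend on $x$, the positions $s_n$ do not depend on $P$. We may therefore choose the $t_k$ after the $s_n$.

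By \eqref{speed}, all increments are less than $1$, and they are at most $\omega_k/2$ once $s_n\ge b_{k-1}+1$. Hence
\[
s_{2N_k}\le b_{k-1}+2+N_k\omega_k\le b_k-1 .
\]
So each of the first $2N_k$ increments is at least $\lambda_*\omega_k/4$. This gives $s_{N_k}\ge\ell_k$ and $s_{2N_k}-s_{N_k}\ge\ell_k$. The interval $[s_{N_k},s_{2N_k}]$ thus contains at least $\ell_k/8$ disjoint open intervals of length $4$. Only indices $n\in[N_k,2N_k]$ have their positions in these intervals. By \eqref{Nk}, the centre $t_k$ of one of them satisfies \eqref{cross}. Also $t_k\ge\ell_k\to\infty$.

\medskip
\emph{Case (iii).} We average projections onto half-spaces, with rapidly decreasing weights. Choose $m_0\le\min\{\frac14,\,r_*/2,\,\sigma/(2+70\kappa)\}$ such that $1/m_0$ is a positive integer, and put $m(s)=m_02^{-\lfloor s\rfloor}$. Define nodes by $u_0=0$ and $u_{i+1}=u_i+m(u_i)$. Every nonnegative integer is a node. With integers $1=N_0\le N_1\le\cdots$ to be chosen, put for $i\ge1$
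\[
\rho_i=\frac1{N_k}\prod_{j=0}^{i-1}m(u_j)^2\qquad\text{if }10k\le u_i<10k+10 .
\]
Then $\rho_{i+1}\le m(u_i)^2\rho_i\le\rho_i/2$ and $\sum\rho_i\le1$. Let
\[
E_i=\{x:\langle x,\gamma'(u_i)\rangle\ge0\},\qquad f(x)=\frac12\sum_{i\ge1}\rho_i\dist(x,E_i)^2,\qquad W=I-\nabla f .
\]
The function $f$ is convex with a $1$-Lipschitz gradient. So $W$ is proximal, and clearly $W0=0$.

Let $u_{i-1}\le s<u_i$ and write $m=m(s)$. By Lemma \ref{curve}(c),
\[
W\gamma(s)=\gamma(s)+\sum_{l\ge i}\rho_l\,\beta(u_l-s)\,\gamma'(u_l).
\]
Put $h=h(s)=\sum_{l\ge i}\rho_l\beta(u_l-s)$. We have $m/2\le u_{i+1}-s\le2m\le r_*$, as well as $\beta\le2$ and $\rho_i\le m^2$. Hence
\begin{equation}\label{hb}
\tfrac14m\rho_{i+1}\le h\le4\rho_i\le m .
\end{equation}
We separate the terms $l=i,i+1$ and use $r\beta(r)\le4$ for the others, to get
\[
\sum_{l\ge i}\rho_l\beta(u_l-s)(u_l-s)\le2mh+8\rho_{i+2}\le2mh+8m^2\rho_{i+1}\le34mh .
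\]
Since $\gamma'$ is $\kappa$-Lipschitz,
\begin{align*}
\|W\gamma(s)-\gamma(s+h)\|&\le\|W\gamma(s)-\gamma(s)-h\gamma'(s)\|+\tfrac12\kappa h^2\\
&\le34\kappa mh+\tfrac12\kappa h^2\le35\kappa mh .
\end{align*}
As $W$ is nonexpansive, it follows $\gamma$ with speed $h(s)$ and $e(s)=(1+35\kappa)m(s)$.

By \eqref{hb}, $h(s)\le1/N_k$ for $s\ge10k$, and $h(s)\ge q_k/N_k$ for $s\le10k+8$, where
\[
q_k=\tfrac14\,m(10k+8)\prod_{j:\,u_j<10k+10}m(u_j)^2 .
\]
Let $t_k=10k+5$, and suppose that $|s_n-t_k|<2$. The position has then moved from a point of $[10k,10k+1]$ to beyond $10k+3$ in increments of at most $2/N_k$. So $n\ge N_k$. All earlier increments are at least $\lambda_*q_k/N_k$, so $n\le M_kN_k$ with $M_k=\lceil(10k+7)/(\lambda_*q_k)\rceil$. The number $M_k$ does not depend on any $N_j$. By hypothesis we can choose $N_k\ge N_{k-1}$ with $\sum_{n=N_k}^{M_kN_k}\tau_n\le2^{-k}\sigma$. This gives \eqref{cross}.
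\end{proof}

\begin{cor}\label{exact}
Let (A3) hold with $\alpha_n$ constant and $(\tau_n)$ regular, and let $\theta\in\{0,\frac12,1\}$. The following are equivalent:
\begin{enumerate}
\item[(a)] algorithm \eqref{alg} satisfies \eqref{res} for every starting point and every problem with $T_1,T_2\in\mathcal C_\theta$ for which (A2) and (A4) hold;
\item[(b)] $\liminf_{n\to\infty}n^\theta\tau_n>0$.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{upper}, (b) implies (a). If (b) fails, then $\tau_n\to0$, so (A4) is automatic. Since $\sum_{n=N}^{MN}\tau_n\le MN\tau_N$, the corresponding case of Theorem \ref{lower} applies.
\end{proof}

\begin{cor}\label{sq}
Let (A3) hold and $\sum\tau_n^2<\infty$. There is a problem with firmly nonexpansive mappings and $\Gamma=\{0\}$, and a starting point $z_0\ne0$, such that $z_n\rightharpoonup0$ and \eqref{fail} holds.
\end{cor}

\begin{proof}
We have $N^{-1/2}\sum_{n=N}^{2N}\tau_n\le(2\sum_{n\ge N}\tau_n^2)^{1/2}\to0$. Apply Theorem \ref{lower}(ii), in whose proof $\Fix W=\{0\}$, and Theorem \ref{weak}.
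\end{proof}

\begin{remark}
The first derivation of \eqref{res} in \cite{MK} bounds $1/\tau_n$ by a constant. The second bounds $\|x_{n+1}-x_n\|$ by a multiple of $\tau_n$, which leaves out the step with weight $\alpha_n$. By Theorem \ref{lower}(i) and Corollary \ref{sq}, neither derivation can be repaired. Theorem \ref{weak} recovers the convergence assertions of both theorems of \cite{MK} when both mappings are Lipschitz. It also shows that $\sum\tau_n^2<\infty$ can be weakened to $\tau_n\to0$.
\end{remark}

\section{Applications}

\subsection{Application to the SEP}
For metric projections there is no threshold, so the failure cannot be seen in the classical setting.

\begin{theorem}\label{proj}
Let $T_j$ be the metric projection onto a nonempty closed convex set $K_j\subset H_j$, and suppose that (A2)--(A5) hold. Then \eqref{res} holds.
\end{theorem}

\begin{proof}
We use the notation of the proof of Theorem \ref{weak}. Here $U=(1-\eta)I+\eta T$, and $r_n$ and $g_n$ are the distances from $z_n$ and $v_n$ to $K_1\times K_2$. Hence $g_n\le r_n+\tau_n\|Bz_n\|$ and $r_{n+1}=(1-\alpha_n\eta)g_n$. It follows that
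\[
a\eta g_n\le r_n-r_{n+1}+\tau_n\|Bz_n\| .
\]
With \eqref{rd} and \eqref{stop} this gives $\sum_{n\le k<n'}d_k\le C(r_n+\xi_n)$. Since $\|Dz_{n'}\|\le\xi_n$, we conclude that $\|Dz_n\|\le\xi_n+C(r_n+\xi_n)\to0$.
\end{proof}

\subsection{Application to Split Variational Inequalities}
Let $F_j:H_j\to H_j$ be continuous and monotone, and let $N_{K_j}$ be the normal cone operator of a nonempty closed convex set $K_j$. The resolvent $T_j=(I+F_j+N_{K_j})^{-1}$ is firmly nonexpansive, and its fixed points are the solutions of the variational inequality for $F_j$ on $K_j$ \cite{BC}. Theorem \ref{upper}(ii), and Theorem \ref{lower}(ii) with $K_j=X$, give the following.

\begin{cor}
Let (A3) hold with $\alpha_n$ constant, $(\tau_n)$ regular and $\tau_n\to0$. Then \eqref{res} holds for all consistent problems of this form and all starting points if and only if $\liminf\sqrt n\,\tau_n>0$.
\end{cor}

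\subsection{Application to Split Convex Minimization}
For $T_j=\prox_{\phi_j}$, problem \eqref{sefpp} asks for minimizers $x$ of $\phi_1$ and $y$ of $\phi_2$ with $D_1x=D_2y$. Under the assumptions of Corollary \ref{exact}, the condition for \eqref{res} is $\liminf n\tau_n>0$.

The same construction bears on the diagonal methods of bilevel optimization, which go back to Cabot \cite{Ca}. For power-law weights that decay no faster than $1/n$, and under suitable growth conditions on the inner function, Bo\c t, Chenchene, Csetnek and Hulett \cite{BCCH} prove weak convergence of the proximal-gradient iterates together with convergence of the outer objective values. For smaller nonsummable weights, and with no growth condition, the first conclusion can hold without the second, even when the two objectives have a common minimizer.

\begin{cor}
Let $(\tau_n)\subset(0,1]$ be nonincreasing, with $\sum\tau_n=\infty$ and $\liminf n\tau_n=0$. There are a proper lower semicontinuous convex function $\phi$ on $X$, a continuous convex quadratic function $\Psi$, and $x_0\in X$ such that
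\[
x_{n+1}=\prox_\phi\big(x_n-\tau_n\nabla\Psi(x_n)\big)
\]
converges weakly to a common minimizer of $\phi$ and $\Psi$, but $\limsup\Psi(x_n)>\min\Psi$.
\end{cor}

\begin{proof}
Carry out case (iii) above with $\zeta=0$, $\lambda_n=0$ and $\lambda_n'=\frac12$, as \eqref{par} permits. By Lemma \ref{std}(d), $\frac12(I+W)=I-\nabla(f/2)$ equals $\prox_\phi$ for some $\phi$. With $\Psi(x)=\frac12\|Px\|^2$, recursion \eqref{rec} is the stated one. The origin minimizes both functions, and $\limsup\Psi(x_n)\ge\frac12(1-\varepsilon)^2$.

Now put $T=\prox_\phi$, $D=P$ and $v_n=x_n-\tau_nPx_n$. Since $T$ is firmly nonexpansive, \eqref{fejer}--\eqref{rd} hold for $(x_n)$, with $1$ in place of $ac_0$. The rest of the proof of Theorem \ref{weak} uses only these estimates and demiclosedness, so it gives the weak convergence.
\end{proof}

\section{Examples}

\begin{example}
Let $\alpha_n$ be constant. The table shows whether \eqref{res} holds for all consistent problems of a given class. The entries follow from Corollary \ref{exact} and Theorem \ref{proj}. In every entry the iterates converge weakly to a solution.
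\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
\hline
$\tau_n$ & $\mathcal C_0$ & $\mathcal C_{1/2}$ & $\mathcal C_1$ & projections\\
\hline
$(n+2)^{-p}$, \ $0<p\le\frac12$ & no & yes & yes & yes\\
$(n+2)^{-p}$, \ $\frac12<p\le1$ & no & no & yes & yes\\
$1/\big((n+2)\log(n+2)\big)$ & no & no & no & yes\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
In finite dimensions \eqref{res} follows from Theorem \ref{weak}, but the counterexamples still limit its rate. Take a problem constructed in Theorem \ref{lower} and an index $n$. Let $E$ be the span of the arguments and values of $W$ that occur in the first $n$ iterations, together with their images under $P$. Then $E$ is finite-dimensional and invariant under $P$. Let $W_E$ be the restriction of $W$ to $E$, followed by the orthogonal projection onto $E$. It produces the same first $n$ iterates as $W$, and it lies in the same class $\mathcal C_\theta$. Indeed, in case (i) inequality \eqref{strict} gives $\|W_Ex\|<\|x\|$ for $x\ne0$, in case (ii) $W_E$ is nonexpansive, and in case (iii) $W_E=I-\nabla(f|_E)$.

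So, under the corresponding hypothesis of Theorem \ref{lower}, no bound $\|Dz_n\|\le\varepsilon_n\dist(z_0,\Gamma)$ with $\varepsilon_n\to0$ holds for all consistent finite-dimensional problems of that class with $\|D\|\le1$.
\end{example}

\section{Conclusion}

With vanishing nonsummable steps, algorithm \eqref{alg} converges weakly on consistent problems of class $\mathcal C_0$ without any knowledge of operator norms. For no such choice of steps can semi-compactness simply be dropped from the strong convergence statement, because even the residual of the split equality may fail to vanish. For regular steps and constant relaxation, the thresholds for a vanishing residual are $1$, $n^{-1/2}$ and $n^{-1}$ in the classes $\mathcal C_0$, $\mathcal C_{1/2}$ and $\mathcal C_1$. In particular, for nonexpansive mappings the rule $\tau_n=(n+1)^{-1/2}$ guarantees \eqref{res}, and no square-summable rule does.

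These results do not rule out strong convergence of modified algorithms, such as anchored ones. For irregular steps, and for variable $\alpha_n$ in the nonexpansive case, Theorem \ref{lower} gives necessary conditions for \eqref{res}, but we have not determined the exact criterion.

\end{document}
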